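\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\soft}{soft}
\newcommand{\II}{\boldsymbol{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand*{\dd}{\,\mathrm{d}}

\title{Validity of cross-conformal predictive distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Cross-conformal predictive systems look well calibrated in experiments,
  but their general guarantee allows tail probabilities to be wrong by a factor of two.
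  This paper studies when that factor is real.
  We attach an algebraic degree $D$ to a conformity measure
  and prove that the calibration error of the $K$-fold system tends to zero with $D/\sqrt K$,
  uniformly over all data distributions;
  for large folds it is $O(D/\sqrt K)$.
  No stability, continuity, or moment assumption is made.
  The Nadaraya--Watson measure has degree at most 2 in any dimension,
  and every semialgebraic function of finitely many sample sums has finite degree.
  The bound is sharp.
  Least Squares with $d$ features is uniformly valid in the limit if and only if $d=o(\sqrt K)$,
  and it can lose the whole factor of two when $d\gg\sqrt K$.
  For the Lasso the transition is at $d\sim\log_9K$.
  We also show that, for a fixed number of large folds and elliptically distributed data,
  every algorithm with linear output gives conservative predictive distributions,
  however unstable it is.
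\end{abstract}

\section{Introduction}

Split and cross-conformal predictive systems were proposed in \cite{source}
as two inexpensive ways of turning a regression algorithm into a probabilistic forecaster.
The split version is exactly calibrated under the IID model.
The cross-conformal version (CCPS) uses the data better,
and it was well calibrated in the experiments of \cite{source},
but its validity was left there as an empirical observation
that may fail under excessive randomization.

What is known for arbitrary algorithms is weaker.
A CCPS essentially averages $K$ dependent p-values,
so an event to which it gives tail probability $\alpha$
has probability at most about $2\alpha$ \cite{Ruschendorf,VW}.
The same factor appears for the closely related CV+ and jackknife+ intervals,
and specially designed algorithms attain it \cite{BCRT};
see \cite{Gasparin} for a recent account and \cite{BB} for training-conditional results.
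The usual way to remove it is to assume that predictions change little
when some training observations are deleted \cite{BCRT,LB,ALS}.
That assumption depends on the unknown distribution,
and in general one must also widen the intervals
or assume that the labels have a bounded conditional density.
Nearest neighbours are an exception \cite{BCRT},
since deleting one observation usually leaves their prediction exactly as it was.

The main aim of this paper is to prove validity of the unmodified CCPS under the IID model alone,
for a wide class of standard algorithms,
and to find where it ends.
Our starting point is that a CCPS only uses comparisons between conformity scores.
For many algorithms such a comparison is the sign of a polynomial
in the variables indicating which observations are used for training.
The sign of a polynomial of low degree is insensitive to a typical variable,
whatever the coefficients are;
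the optimal bound, conjectured by Gotsman and Linial \cite{GL},
was recently proved in \cite{OpenAI}.
The closest precedent that we know is due to Devroye and Wagner \cite{DW},
who used anticoncentration of linear forms
to study the leave-one-out error of kernel classifiers.

A secondary aim is to explain the finding of \cite{Linusson}, discussed in \cite{source},
that unstable algorithms tend to make cross-conformal p-values conservative at levels below $1/2$.

Section~\ref{sec:CCPS} recalls the definition of CCPS and defines their calibration error.
Section~\ref{sec:degree} introduces the degree of a conformity measure and bounds it in several examples.
Our main result, the distribution-free validity theorem, is proved in Section~\ref{sec:validity}.
Section~\ref{sec:sharp} shows that it is sharp for Least Squares and nearly sharp for the Lasso;
in particular, the factor of two requires neither randomization nor an artificial algorithm.
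Section~\ref{sec:conservative} treats a fixed number of folds,
and Section~\ref{sec:conclusion} lists open questions.

\section{Cross-conformal predictive systems}
\label{sec:CCPS}

Observations $z=(x,y)$ belong to $\mathbf{Z}=\mathbf{X}\times\R$,
where $\mathbf{X}$ is a measurable space.
The training observations $z_1,\dots,z_n$ and the test observation $z$
are drawn independently from a probability measure $P$,
and $\tau$ is uniform on $[0,1]$ and independent of them.
We split $\{1,\dots,n\}$ into $K\ge2$ folds $S_1,\dots,S_K$ of the same size $m$,
and set $N:=n-m$.

A \emph{conformity measure} is a measurable function $A:\mathbf{Z}^N\times\mathbf{Z}\to\R$
that is symmetric in its first $N$ arguments.
Let $A_k(\cdot)$ be its value when those arguments are the observations outside $S_k$, and set
\begin{equation}\label{eq:c}
  c_k(z'):=\II\{A_k(z')<A_k(z)\}+\tau\II\{A_k(z')=A_k(z)\}.
\end{equation}
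The CCPS of \cite{source} outputs
\begin{equation}\label{eq:Q}
  Q:=\frac{1}{n+1}\Bigl(\tau+\sum_{k=1}^K\sum_{i\in S_k}c_k(z_i)\Bigr).
\end{equation}
The main example is the \emph{simple} conformity measure $y-\hat y$,
where $\hat y$ is the prediction of an underlying algorithm.
In this case $Q$, as a function of the test label, is a predictive distribution function.
Perfect validity would mean that $Q$, evaluated at the true label, is uniform on $[0,1]$.

\begin{definition}
  The \emph{calibration curve} and the \emph{calibration error} of a CCPS are
  \[
    C(\alpha):=\Prob(Q\le\alpha\mid z_1,\dots,z_n),
    \qquad
    \err:=\int_0^1|C(\alpha)-\alpha|\dd\alpha.
  \]
  For a randomized algorithm we also condition on its seeds.
\end{definition}

This is the curve that an experiment with an infinitely long test sequence would plot.
The number $\err$ is the Wasserstein distance $W_1$
between the conditional law of $Q$ and the uniform law.
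Since $C$ is increasing,
a deviation of size $t$ from the diagonal contributes a triangle of area $t^2/2$.
Therefore
\begin{equation}\label{eq:sup}
  \sup_\alpha|\Prob(Q\le\alpha)-\alpha|
  \le
  \Expect\sup_\alpha|C(\alpha)-\alpha|
  \le
  \sqrt{2\Expect\err}.
\end{equation}

\section{The degree of a conformity measure}
\label{sec:degree}

Given a list of observations $\zeta_1,\dots,\zeta_M$,
we encode its sublists of length $N$ by their indicator vectors $w\in\{0,1\}^M$,
and write $A(w,z)$ for the conformity score of $z$ computed from such a sublist.

\begin{definition}
  A conformity measure has \emph{degree at most $D$} if the following holds
  for every list $\zeta_1,\dots,\zeta_M$ and all $z,z'\in\mathbf{Z}$.
  There are real polynomials $g_1,\dots,g_r$ in $w$, with degrees summing to at most $D$,
  such that the truth value of $A(w,z')<A(w,z)$
  is a function of the truth values of $g_1(w)\ge0,\dots,g_r(w)\ge0$.
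\end{definition}

The coefficients of the polynomials may depend on the observations in any way.
The degree is a property of the algorithm and does not involve $P$.

\begin{proposition}\label{prop:degree}
  The following bounds hold for every $N$.
  \begin{enumerate}
  \item
    The Nadaraya--Watson measure
    $\sum_i\Sigma(y-y_i)H(x,x_i)/\sum_iH(x,x_i)$ has degree at most $2$.
    Here $\Sigma$ is any distribution function, $H\ge0$ is any kernel on any object space,
    and $0/0$ is read as a fixed constant.
  \item
    The simple measure based on Ridge Regression,
    or on minimum-norm Least Squares, with $d$ features has degree at most $d$.
  \item
    The simple measure based on $T$ steps of kernel gradient descent for the square loss,
    started at zero with fixed step sizes, has degree at most $T$.
  \item
    The average of an arbitrary conformity measure over all subsamples of size $s$
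    has degree at most $s$.
  \item
    The simple measure based on the Lasso with $d$ features has degree at most $d^23^{d+1}$.
    The penalty $\lambda\ge0$ may depend on $N$,
    and among several solutions we take the one of smallest Euclidean norm.
  \item
    Let $A=a(\sum_i\phi(z_i),\psi(z))$,
    where $\phi$ and $\psi$ are measurable maps to Euclidean spaces
    and the function $a$ is semialgebraic.
    Then the degree is bounded by a constant depending only on $a$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Suppose $A(w,z)-A(w,z')$ is a pointwise limit of ratios $g/h$
  of polynomials of degree at most $D$, with $h>0$ on $\{0,1\}^M$.
  There are finitely many $w$.
  So for a small $\delta>0$ and a ratio far enough along the sequence,
  the difference is positive exactly when $g-\delta h\ge0$.
  Thus the degree is at most $D$.

  This gives items 1--4.
  In item~1 the numerator and denominator are linear in $w$;
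  if $0/0$ is read as $c$, add $c\epsilon$ to the former and $\epsilon$ to the latter
  and let $\epsilon\downarrow0$.
  In item~2 the coefficient vector is $(G+\epsilon I)^{-1}b$ or its limit as $\epsilon\downarrow0$,
  where $G=\sum_iw_ix_ix_i^\top$ and $b=\sum_iw_iy_ix_i$; apply Cramer's rule.
  In item~3 a step adds to the current predictor $f$ a multiple of
  $\sum_iw_i(y_i-f(x_i))H(\cdot,x_i)$, which raises the degree by at most one.
  In item~4 the score is a linear combination of the monomials $\prod_{i\in J}w_i$ with $|J|=s$.

  In item~5 the solution is the limit, as $\epsilon\downarrow0$, of the minimizer of
  \[
    \tfrac12\theta^\top(G+\epsilon I)\theta-b^\top\theta+\lambda\|\theta\|_1.
  \]
  As above, it suffices to compare the difference of scores with $\delta$ for one $\epsilon>0$.
  Each $\sigma\in\{-1,0,1\}^d$, with support $J$,
  gives the candidate $\theta_J=(G_{JJ}+\epsilon I)^{-1}(b_J-\lambda\sigma_J)$, $\theta_{J^c}=0$.
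  The conditions $\sigma_j\theta_j\ge0$ for $j\in J$ and $|b_j-(G\theta)_j|\le\lambda$ for $j\notin J$
  imply that the candidate is the minimizer, and they hold for some $\sigma$.
  After clearing the positive denominator,
  these conditions and the comparison of scores
  become at most $2d+1$ polynomial inequalities of degree at most $d$.
  The degrees sum to at most $3^d(2d+1)d\le d^23^{d+1}$.

  In item~6 the set $\{(s,u,u')\mid a(s,u')<a(s,u)\}$ is, by the Tarski--Seidenberg theorem,
  a Boolean combination of finitely many polynomial inequalities.
  Substituting $s=\sum_iw_i\phi(\zeta_i)$ does not raise their degrees.
\end{proof}

Item~1 is the conformity measure proposed for further study at the end of \cite{source}.
Item~6 covers stepwise and best-subset regression, principal component regression,
and Ridge Regression tuned by generalized cross-validation
(with semialgebraic tie-breaking, and with or without feature scaling).
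These procedures are discontinuous in the data.

\section{Validity under the IID model}
\label{sec:validity}

\begin{theorem}\label{thm:main}
  Let the conformity measure have degree at most $D$, where $D\ge1$, and set $\rho:=D/\sqrt K$.
  For every probability measure $P$ and every fold size $m\ge1$,
  \[
    \Expect\err\le13\rho+4\sqrt{\rho/m}.
  \]
\end{theorem}

In particular, $\Expect\err\le17D/\sqrt K$ when $m\ge\sqrt K$.
By \eqref{eq:sup}, the CCPS is asymptotically valid whenever $D=o(\sqrt K)$,
both marginally and given the training sequence,
uniformly over significance levels, fold sizes, and distributions.

The proof uses one result about Boolean functions.
The \emph{average sensitivity} of a function $f$ on $\{-1,1\}^r$
is the expected number of neighbours of a uniformly random vertex
at which $f$ has a different value than at that vertex.

\begin{theorem}[\cite{OpenAI}]\label{thm:GL}
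  If $g$ is a real polynomial of degree at most $D$,
  the function $\II\{g\ge0\}$ on $\{-1,1\}^r$ has average sensitivity at most $8D\sqrt r$.
\end{theorem}

Since \cite{OpenAI} is a recent preprint, a proof is included in the appendix.
For fixed $D$ the bound was known up to logarithmic factors \cite{Kane}.

Let $z'\sim P$ be independent of everything else.
Define $\nu$ as the probability that exactly one of the inequalities
$A_1(z')<A_1(z)$ and $A_2(z')<A_2(z)$ holds.
To bound $\nu$ we treat a whole fold as one Boolean variable,
much as Peres \cite{Peres} does in his bound on noise sensitivity.

\begin{lemma}\label{lem:nu}
  If the degree is at most $D$, then $\nu\le8D/\sqrt{K-1}$.
\end{lemma}

\begin{proof}
  Draw $2(K-1)$ independent blocks $B_j^{-1},B_j^{1}$, $j=1,\dots,K-1$,
  each of $m$ independent observations from $P$.
  For $\epsilon\in\{-1,1\}^{K-1}$, train on the union of the blocks $B_j^{\epsilon_j}$,
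  and let $f(\epsilon)$ indicate that $z'$ gets a smaller score than $z$.

  Fix the blocks, $z$, and $z'$.
  Every inclusion indicator has the form $(1\pm\epsilon_j)/2$.
  Hence $f$ is a function of polynomial inequalities in $\epsilon$ of total degree at most $D$.
  It can change only when one of them does,
  so its average sensitivity is at most $8D\sqrt{K-1}$.

  Now take the expectation over the blocks, $z$, and $z'$.
  The training multisets at two neighbouring vertices
  have the same joint law as those defining $A_1$ and $A_2$.
  So the expected average sensitivity is $(K-1)\nu$.
\end{proof}

Set $u_k:=\int c_k(z')P(\mathrm{d}z')$.
This is the randomized probability integral transform of $A_k(z)$,
and so it is exactly uniform on $[0,1]$ given the training sequence.
The next lemma is a standard covariance calculation for cross-validation
(cf.\ \cite{RW,Bayle}), applied to comparisons of scores.

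\begin{lemma}\label{lem:close}
  For any conformity measure,
  $\Expect|Q-u_1|\le\nu+\sqrt{\nu/m}+1/\sqrt n$.
\end{lemma}

\begin{proof}
  Set $\xi_k:=\sum_{i\in S_k}(c_k(z_i)-u_k)$. By \eqref{eq:Q},
  \begin{equation}\label{eq:split}
    |Q-u_1|
    \le
    \frac1{n+1}+\frac1n\Bigl|\sum_k\xi_k\Bigr|+\frac1K\sum_k|u_k-u_1|.
  \end{equation}
  Writing \eqref{eq:c} as
  \[
    (1-\tau)\II\{A_k(z')<A_k(z)\}+\tau\bigl(1-\II\{A_k(z)<A_k(z')\}\bigr)
  \]
  shows that $\Expect|c_1(z')-c_2(z')|\le\nu$.
  So the last term of \eqref{eq:split} has expectation at most $\nu$.

  Given $z$, $\tau$, and the other folds,
  $\xi_k$ is a centred sum of $m$ independent variables with values in $[0,1]$.
  Thus $\Expect\xi_k^2\le m/4$.

  To bound $\Expect\xi_1\xi_2$, let $B_1,B_2$ be the first two folds and $B_0$ a fresh block.
  For blocks $B$ and $B'$, let $\xi(B,B')$ be the centred sum over $B$
  when $A$ is trained on $B'$ together with folds $3,\dots,K$.
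  Then $\xi_1=\xi(B_1,B_2)$ and $\xi_2=\xi(B_2,B_1)$,
  and $\xi$ integrates to zero over its first argument.
  It follows that
  \[
    \Expect\xi_1\xi_2
    =
    \Expect\bigl[(\xi(B_1,B_2)-\xi(B_1,B_0))\,(\xi(B_2,B_1)-\xi(B_2,B_0))\bigr],
  \]
  because each of the three added products vanishes on integration over $B_1$ or over $B_2$.
  Each factor is, conditionally, a centred sum of $m$ independent terms,
  and its second moment is at most $m\Expect(c_1(z')-c_2(z'))^2\le m\nu$.
  The Cauchy--Schwarz inequality gives $\Expect\xi_1\xi_2\le m\nu$, whence
  \[
    \Expect\Bigl(\frac1n\sum_k\xi_k\Bigr)^2\le\frac1{4n}+\frac\nu m.
  \]
  Insert this in \eqref{eq:split} and use $n+1\ge2\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Since $u_1$ is conditionally uniform, $\Expect\err\le\Expect|Q-u_1|$.
  Lemma~\ref{lem:nu} gives $\nu\le8\sqrt2\rho\le12\rho$, and $1/\sqrt n\le\rho$.
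  Now apply Lemma~\ref{lem:close}.
\end{proof}

\begin{remark}
  It is suggested in \cite{source} that giving all folds the same random seed might help.
  If the degree is at most $D$ for each value of the seed,
  then it does: Theorem~\ref{thm:main} applies conditionally on the common seed.
  An example is Ridge Regression on $D$ random features.
\end{remark}

\begin{remark}
  We did not use monotonicity of $A$ in the label.
  For $A=-(y-\hat y)^2$, formula \eqref{eq:Q} is the smoothed cross-conformal p-value \cite{Vovk-cross},
  and the CV+ interval at level $\alpha$ covers the label whenever $Q>\alpha$ \cite{BCRT}.
  So its training-conditional coverage is at least $1-C(\alpha)$.
  For Least Squares and Ridge Regression this measure has degree at most $2d$.
\end{remark}

\section{Least Squares and the Lasso}
\label{sec:sharp}

In this section $\mathbf{X}=\R^d$ and the conformity measure is $y-\langle\hat\theta,x\rangle$.
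We fix $K$, $d$, and $P$, and let $m\to\infty$.
All our examples have bounded support and satisfy $\Expect(y\mid x)=0$,
so the linear model is correctly specified.

\begin{theorem}\label{thm:LS}
  Let the underlying algorithm be Least Squares.
  \begin{enumerate}
  \item
    For all $K\ge2$ and $d\ge1$ there is $P$ such that
    \[
      \liminf_{m\to\infty}\Expect\err\ge\tfrac1{30}\min(1,d/\sqrt K).
    \]
  \item
    Let $\alpha,\delta\in(0,1/2)$.
    If $1/K+\exp(-0.9d/\sqrt K)<\delta^3$, there is $P$ such that
    \begin{equation}\label{eq:two}
      \liminf_{m\to\infty}\Prob(Q\le\alpha)\ge2\alpha(1-2\delta).
    \end{equation}
  \end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lasso}
  Let $\hat\theta$ minimize $\frac12\sum_i(y_i-\langle\theta,x_i\rangle)^2+\sqrt N\|\theta\|_1$,
  and let $\alpha,\delta\in(0,1/2)$.
  If $1/K+6(\sqrt K/3^d)^{1/3}<\delta^3$, there is $P$ satisfying \eqref{eq:two}.
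\end{theorem}

Both proofs use a mixture $P=\beta P_1+(1-\beta-\kappa)P_2+\kappa P_3$ with a small $\kappa>0$.
Let $e_1,\dots,e_d$ be the standard basis.
\begin{itemize}
\item
  Under $P_1$, $y=0$ and $x=\eta ve_d$,
  where $v$ is uniform on $[0,1]$ and $\eta>0$ is a constant.
\item
  Under $P_2$, $x=0$, and $y$ is $1$ with probability $1-\kappa$ and $1-1/\kappa$ otherwise.
\item
  The component $P_3$ will depend on the algorithm.
\end{itemize}
Let $\hat\theta^{(k)}$ be the estimate computed without fold $k$,
and let $\sigma_k\in\{-1,0,1\}$ be the sign of its last coordinate.
This sign decides the order of the residuals of the observations from $P_1$.
The role of $P_3$ is to make the signs $\sigma_1,\dots,\sigma_K$ nearly uncorrelated.

In both examples we will have $\hat\theta^{(k)}\to0$ in probability.
Suppose the test observation comes from $P_1$, with parameter $v$.
Its residual $-\eta v\hat\theta^{(k)}_d$ tends to zero,
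so the observations $(0,1)$ eventually contribute nothing to \eqref{eq:Q}.
The remaining observations from $P_2$ and those from $P_3$ have total probability at most $2\kappa$.
The law of large numbers in each fold now gives
\begin{equation}\label{eq:limit}
  \beta q-o_{\Prob}(1)\le Q\le\beta q+2\kappa+o_{\Prob}(1),
  \qquad
  q:=\frac1K\sum_kq_k,
\end{equation}
where $q_k$ is $1-v$, $v$, or $\tau$ according as $\sigma_k$ is $1$, $-1$, or $0$.

Call a vector in $\R^K$ \emph{mixed}
if it has at least $(1-\delta)K/2$ positive and at least $(1-\delta)K/2$ negative coordinates.
A vector of signs $\pm1$ is mixed exactly when its mean is at most $\delta$ in absolute value.

\begin{lemma}\label{lem:mixed}
  Let $\beta=2\alpha(1-\delta)$ and $\kappa=\alpha\delta^2/4$.
  If all $\hat\theta^{(k)}\to0$ in probability and
  $\liminf_m\Prob((\sigma_1,\dots,\sigma_K)\text{ is mixed})\ge1-\delta$,
  then \eqref{eq:two} holds.
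\end{lemma}

\begin{proof}
  If the signs are mixed, pairing positive with negative ones gives
  $q\le(1-\delta)/2+\delta$.
  Then $\beta q+2\kappa\le\alpha(1-\delta^2/2)<\alpha$.
  The test observation comes from $P_1$ with probability $\beta$, independently of the signs.
  By \eqref{eq:limit}, the lower limit in \eqref{eq:two} is at least
  $\beta(1-\delta)\ge2\alpha(1-2\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LS}]
  Take $\eta=1$.
  Under $P_3$, draw a group $j$ uniformly from $\{1,\dots,d\}$
  and two independent fair signs $s,s'$.
  Set
  \[
    (x,y):=
    \begin{cases}
      (se_1,\,s') & \text{if $j=1$}\\
      (se_j-s'e_{j-1},\,0) & \text{if $j\ge2$}.
    \end{cases}
  \]
  Let $\Delta_{j,k}$ be the sum of $ss'$ over the observations of group $j$ outside fold $k$.
  The Gram matrix $G_k$ of the observations outside fold $k$ is tridiagonal,
  with $(j,j-1)$ entry $-\Delta_{j,k}$.
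  The right-hand side of the normal equations is $\Delta_{1,k}e_1$.
  The matrix $G_k/N$ converges to a positive definite diagonal matrix,
  and so $\hat\theta^{(k)}\to0$.
  With probability tending to one $\det G_k>0$, and Cramer's rule gives
  \[
    \hat\theta^{(k)}_d=\frac{\Delta_{1,k}\Delta_{2,k}\cdots\Delta_{d,k}}{\det G_k}.
  \]

  By the central limit theorem,
  the normalized $\Delta_{j,k}$ converge jointly to standard Gaussian variables $g_{j,k}$.
  These are independent for different $j$,
  and for the same $j$ and different $k$ their correlation is $r:=(K-2)/(K-1)$.
  Thus $(\sigma_k)$ converges in law to the vector with coordinates $\prod_j\sign g_{j,k}$;
  let $\bar\sigma$ be the mean of these coordinates.
  By Sheppard's formula and the bound $\arccos r\ge\sqrt{2(1-r)}$,
  \[
    c:=\Expect(\sign g_{1,1}\sign g_{1,2})
    =1-\frac2\pi\arccos r
    \in\bigl[0,\,1-0.9/\sqrt K\bigr].
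  \]
  Consequently
  \[
    \Expect\bar\sigma^2=\frac1K+\Bigl(1-\frac1K\Bigr)c^d,
    \qquad
    c^d\le\exp(-0.9d/\sqrt K).
  \]
  Item~2 follows from Chebyshev's inequality and Lemma~\ref{lem:mixed}.

  For item~1 take $\beta=1-\kappa$.
  In the limit $q=\frac12+\bar\sigma(\frac12-v)$, so \eqref{eq:limit} gives
  $\limsup\Expect|Q-\frac12|\le\frac14\Expect|\bar\sigma|+3\kappa$.
  The function $|\cdot-\frac12|$ is 1-Lipschitz and has mean $\frac14$ under the uniform law.
  Using $|\bar\sigma|\le(1+\bar\sigma^2)/2$, we obtain
  \[
    \liminf_{m\to\infty}\Expect\err
    \ge\frac{1-\Expect\bar\sigma^2}{8}-3\kappa
    \ge\frac{1-\exp(-0.9d/\sqrt K)}{16}-3\kappa.
  \]
  Since $1-e^{-0.9t}\ge0.59\min(1,t)$, a small enough $\kappa$ completes the proof.
\end{proof}

For $d=1$ the sign in this example is a majority vote,
whose difficulty for cross-validated risk estimation is studied in \cite{NUW}.
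Each further feature multiplies it by another majority vote.
The estimate converges at the usual parametric rate,
so the example also shows that stability of predictions is not by itself enough for validity.

The Lasso makes better use of a feature: it can triple the number of oscillations of one statistic.
The same phenomenon underlies the exponentially long regularization paths of Mairal and Yu \cite{MY}.

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
  \emph{A deterministic problem.}
  Let $\soft_\lambda(t):=\sign(t)(|t|-\lambda)^+$ and $T(t):=3t-6\soft_{1/3}(t)$.
  The map $T$ is piecewise linear with slopes $\pm3$,
  so its iterates $T^L$ have finitely many zeros.
  It maps $[-1,1]$ onto itself, and there $\sin(\pi T(t)/2)=\sin(3\pi t/2)$.
  Since $\sin3\phi$ is a function of $\sin\phi$, induction gives
  \begin{equation}\label{eq:wave}
    \sign T^L(t)=\sign\sin(3^L\pi t/2),
    \qquad|t|\le1.
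  \end{equation}

  For $t\in\R$ and $u\in\R^d$ define the linear forms $t_0:=t$ and $t_j:=3t_{j-1}-6u_j$.
  For $\Lambda\ge1$ consider the minimization over $u$ of
  \begin{equation}\label{eq:lex}
    \sum_{j=1}^d\Lambda^{-j}\Bigl(\tfrac12(u_j-t_{j-1})^2+\lambda_j|u_j|\Bigr),
  \end{equation}
  where $\lambda_j:=1/3$ for $j<d$ and $\lambda_d:=1/\Lambda$.
  With $r_j:=u_j-t_{j-1}$, the optimality conditions are
  \[
    r_j+\lambda_j\omega_j+\sum_{i>j}\Lambda^{j-i}a_{ij}r_i=0,
  \]
  where $\omega_j$ is a subgradient of $|\cdot|$ at $u_j$
  and the constants $a_{ij}=\partial r_i/\partial u_j$ do not depend on $\Lambda$.
  Backward induction shows that the $r_j$ are bounded uniformly in $\Lambda$.
  Hence $u_j=\soft_{\lambda_j}(t_{j-1}+O(1/\Lambda))$.
  Forward induction now shows that the last coordinate $U_\Lambda(t)$ of the minimizer
  tends to $T^{d-1}(t)$ as $\Lambda\to\infty$.

  \emph{Decorrelation.}
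  Let $g_1,\dots,g_K$ be jointly Gaussian and standard,
  with pairwise correlations $r=(K-2)/(K-1)$.
  Set $h:=2\cdot3^{1-d}$, $\epsilon:=(h\sqrt K)^{1/3}$,
  and $\sigma_k^*:=\sign T^{d-1}(\epsilon g_k)$.
  For $L=d-1$, the square wave on the right of \eqref{eq:wave}
  has an antiderivative on $\R$ bounded by $h/2$.
  Given $g_1$, the variable $\epsilon g_2$ is Gaussian
  with standard deviation at least $\epsilon/\sqrt K$.
  Integration by parts bounds the absolute value of the conditional mean
  of the square wave at $\epsilon g_2$ by $h\sqrt K/\epsilon=\epsilon^2$.
  Therefore
  \[
    \Expect\sigma_1^*\sigma_2^*
    \le\epsilon^2+2\Prob(|\epsilon g_2|>1)
    \le3\epsilon^2.
  \]
  Our assumption implies $\epsilon<1$,
  so $3\epsilon^2\le3\epsilon\le6(\sqrt K/3^d)^{1/3}$.
  Thus the mean of the $\sigma_k^*$ has second moment below $\delta^3$,
  and $(\sigma_k^*)$ is mixed with probability above $1-\delta$.
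  By Fatou's lemma we can fix $\Lambda$ so that
  $(U_\Lambda(\epsilon g_k))_k$ is also mixed with probability above $1-\delta$.

  \emph{The distribution.}
  Multiply each coordinate $u_j$ by the positive number $\Lambda^{-j}\lambda_j$.
  In the new coordinates \eqref{eq:lex} becomes, up to a term not involving $u$,
  \begin{equation}\label{eq:quadratic}
    \tfrac12u^\top\Gamma u-t\,b^\top u+\|u\|_1
  \end{equation}
  for a positive definite matrix $\Gamma$ and a vector $b$.
  Take $\beta$ and $\kappa$ as in Lemma~\ref{lem:mixed}.
  Under $P_3$, with probability $1/2$ let $x=\eta b$
  and $y=\pm(\epsilon/\eta)\sqrt{2/\kappa}$ with a fair sign.
  Otherwise let $y=0$ and draw $x$ from a finitely supported law
  chosen so that $\Expect xx^\top=\Gamma$ under $P$.
  This is possible for small $\eta$,
  since the other contributions to $\Expect xx^\top$ are $O(\eta^2)$.

  The vector $\sqrt N\hat\theta^{(k)}$ minimizes \eqref{eq:quadratic}
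  with $\Gamma$ replaced by $N^{-1}\sum_{i\notin S_k}x_ix_i^\top$
  and $tb$ replaced by $N^{-1/2}\sum_{i\notin S_k}y_ix_i$.
  These converge in law, jointly over $k$, to $\Gamma$ and $\epsilon g_kb$.
  The minimizer is continuous in the positive definite matrix and in the linear term
  (cf.\ \cite{KF}).
  So $\hat\theta^{(k)}\to0$,
  and $(\sqrt N\hat\theta^{(k)}_d)_k$ converges in law
  to a positive multiple of $(U_\Lambda(\epsilon g_k))_k$.
  The set of mixed vectors is open,
  and the portmanteau theorem verifies the condition of Lemma~\ref{lem:mixed}.
\end{proof}

Together with Proposition~\ref{prop:degree} and Theorem~\ref{thm:main},
the last two theorems give the following.

\begin{corollary}\label{cor:thresholds}
  Let $K\to\infty$ and let $d$ depend on $K$.
  \begin{enumerate}
  \item
    For Least Squares, $\sup_{P,m}\Expect\err\to0$ if and only if $d/\sqrt K\to0$.
  \item
    For the Lasso, $\sup_{P,m}\Expect\err\to0$ if $d^23^d/\sqrt K\to0$.
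  \item
    Suppose $d/\sqrt K\to\infty$ in the case of Least Squares,
    or $3^d/\sqrt K\to\infty$ in the case of the Lasso of Theorem~\ref{thm:lasso}.
    Then, for every $\alpha\in(0,1/2)$,
    \[
      \liminf_{K\to\infty}\,\sup_P\,\liminf_{m\to\infty}\Prob(Q\le\alpha)\ge2\alpha.
    \]
  \end{enumerate}
\end{corollary}

By \cite{Ruschendorf,VW}, no algorithm can exceed $2\alpha$ in this limit.

\section{Conservative validity for a fixed number of folds}
\label{sec:conservative}

Theorem~\ref{thm:LS} shows that for a fixed $K$, such as 5 or 10,
some restriction on $P$ is needed even with one feature.
In this section we restrict $P$ and in return allow the $K$ prediction rules to disagree substantially.
Exact validity is then out of reach,
as averaging distinct calibrated forecasts makes them overdispersed \cite{GR}.
We show that the error is in the safe direction at each level in the tail.

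The following fact about averaging p-values may be of independent interest.
It covers one-sided p-values from jointly Gaussian statistics with an arbitrary correlation matrix.
The case of independent p-values is classical \cite{Proschan}.

\begin{proposition}\label{prop:sphere}
  Let $W$ be a spherically symmetric random vector in $\R^p$, $p\ge3$, with $\Prob(W=0)=0$.
  Let $F$ be the distribution function of its first coordinate $W_1$,
  and let $v_1,\dots,v_K$ be unit vectors.
  Then, for all $\alpha\in(0,1/2)$,
  \[
    \Prob\Bigl(\frac1K\sum_kF(\langle v_k,W\rangle)\le\alpha\Bigr)\le\alpha.
  \]
\end{proposition}

\begin{proof}
  The density of $F$ is a mixture over $R>0$ of densities
  proportional to $(1-s^2/R^2)^{(p-3)/2}$ on $(-R,R)$.
  So it is even and decreasing in $|s|$,
  and an interval of length $l$ has probability at most $2F(l/2)-1$.

  Let $H(w):=\frac1K\sum_kF(\langle v_k,w\rangle)$ and $E:=\{H\le\alpha\}$,
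  and let $t>0$ be the smallest number with $F(t)=1-\alpha$.
  Since $H(-w)=1-H(w)$, any $w\in E$ and $w'\in-E$ satisfy
  \[
    1-2\alpha\le H(w')-H(w)\le2F(\|w-w'\|/2)-1.
  \]
  Hence $E$ and $-E$ are at distance at least $2t$.

  Condition on $\|W\|=R$.
  If $R<t$, then $E$ does not meet the sphere of radius $R$.
  Otherwise the cap $\{w_1\ge t\}$ has angular radius $a:=\arccos(t/R)$,
  and on the sphere $E$ and $-E$ are at angular distance at least $\pi-2a$.
  The L\'evy--Schmidt isoperimetric inequality \cite[Chapter~2]{Ledoux} states that,
  among Borel subsets of the sphere of a given measure,
  a cap has the smallest $s$-neighbourhood for every $s>0$.
  Suppose $E$ had larger measure than our cap.
  Then, for $s$ slightly below $\pi/2-a$,
  the $s$-neighbourhoods of $E$ and $-E$ would be disjoint and both of measure above $1/2$,
  which is impossible.
  Integrating over $R$ gives $\Prob(W\in E)\le\Prob(W_1\ge t)=\alpha$.
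\end{proof}

Let $f_k$ be the prediction rule trained without fold $k$.
The algorithm may be randomized and may use different seeds for different folds.

\begin{theorem}\label{thm:conservative}
  Let $A_k(x,y)=y-f_k(x)$, and suppose that one of the following holds.
  \begin{enumerate}
  \item
    The observation $(x,y)\in\R^{d+1}$, $d\ge2$, is elliptical,
    i.e., an invertible affine image of a vector $W$ as in Proposition~\ref{prop:sphere},
    and the algorithm always outputs an affine function.
    Set $\alpha_0:=1/2$.
  \item
    There are a function $\mu$ and a number $b\ge0$ such that
    the conditional distribution function $G_x$ of $y-\mu(x)$ given $x$
    is continuous on $\R$ and convex on $(-\infty,0]$,
    and every output $f$ of the algorithm satisfies $|f-\mu|\le b$.
    Set $\alpha_0:=\Prob(y-\mu(x)\le-4b)$.
  \end{enumerate}
  For $\delta\in(0,1)$ let $\gamma:=\sqrt{\ln(2K/\delta)/(2m)}+1/(n+1)$.
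  With probability at least $1-\delta$,
  \[
    C(\alpha)\le\alpha+\gamma
    \qquad\text{for all }\alpha\in[0,\alpha_0-\gamma).
  \]
\end{theorem}

\begin{proof}
  Let $F_k$ be the distribution function of $y-f_k(x)$ given $f_k$.
  It is continuous, so $u_k=F_k(y-f_k(x))$.
  Put $\bar u:=\frac1K\sum_ku_k$.
  Fold $k$ is independent of $f_k$.
  By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart},
  the empirical distribution function of its residuals
  deviates from $F_k$ by more than $s$ with probability at most $2e^{-2ms^2}$.
  So with probability at least $1-\delta$
  we have $|Q-\bar u|\le\gamma$ for all $z$ and $\tau$.
  It remains to show, for fixed $f_1,\dots,f_K$,
  that $\Prob(\bar u\le\alpha)\le\alpha$ when $0<\alpha<\alpha_0$.

  In case~1 each residual is a nonconstant affine function of $W$.
  Thus $u_k=F(\langle v_k,W\rangle)$ for a unit vector $v_k$,
  and Proposition~\ref{prop:sphere} applies.

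  In case~2 write $e:=y-\mu(x)$ and $h_k:=f_k(x)-\mu(x)$.
  The function $F_k(s)=\Expect G_x(s+h_k)$ is convex on $(-\infty,-b]$,
  and $F_k(-3b)\ge\alpha_0>\alpha$.
  So there is $t_k<-3b$ with $F_k(t_k)=\alpha$.
  The right derivative $a_k$ of $F_k$ at $t_k$ is positive,
  because $F_k$ is convex there and vanishes at $-\infty$.
  Define
  \[
    e^*(x):=\frac{\sum_ka_k(t_k+h_k)}{\sum_ka_k}<-2b.
  \]
  For $e\le-2b$ convexity gives $u_k=F_k(e-h_k)\ge\alpha+a_k(e-h_k-t_k)$.
  Averaging, we get $\bar u>\alpha$ for $e\in(e^*(x),-2b]$,
  and by monotonicity for all $e>e^*(x)$.
  The weights $a_k$ do not depend on $x$, so the convexity of $G_x$ yields
  \[
    \Prob(\bar u\le\alpha)
    \le\Expect G_x(e^*(x))
    \le\frac{\sum_ka_k\Expect G_x(t_k+h_k)}{\sum_ka_k}
    =\alpha.
    \qedhere
  \]
\end{proof}

Changing the sign of the labels gives the corresponding statement for the upper tail.
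Case~1 proves the observation of \cite{Linusson} in the elliptical model
over the whole range of levels below $1/2$,
with an error that depends on neither the dimension nor the algorithm.
Case~2 allows nonlinear algorithms and any unimodal, possibly heteroscedastic, noise,
for a range of levels determined by the accuracy of the algorithm.
For arbitrary $P$, the analogous bound of \cite{BB} has $2\alpha$ in place of $\alpha$.

\section{Conclusion}
\label{sec:conclusion}

We have shown that a CCPS is approximately valid under every distribution
when the degree of its conformity measure is small compared with $\sqrt K$.
For the Nadaraya--Watson measure this only requires $K\to\infty$,
whatever the object space, kernel, and (data-independent) bandwidths.
For Least Squares and the Lasso the condition identifies
the number of features at which validity is lost,
and beyond it these algorithms can be as badly calibrated as any.

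Theorem~\ref{thm:main} is numerically uninformative for 5 or 10 folds,
and its constants are far from those of Theorem~\ref{thm:LS}.
We have proved that its rate is optimal only for the area $\err$ and for large folds.
The optimal rates for small folds, and for a single significance level, remain open.
It would also be interesting to know whether Proposition~\ref{prop:sphere}
extends to linear functionals of centrally symmetric log-concave distributions.

\appendix
\section{Proof of Theorem~\ref{thm:GL}}

The result is due to \cite{OpenAI}.
The argument below follows the operator method of that paper as we recall it,
and we claim no credit for it.

Let $I$ be the average sensitivity.
As $I\le r$, we may assume $D\le\sqrt r$.
Adding a small positive constant, we may also assume that $g$ has no zeros on the cube.
We work in the Euclidean space of functions on $\{-1,1\}^r$,
and for a matrix $B$ we write $\|B\|^2:=2^{-r}\sum_{x,y}|B_{xy}|^2$.

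Let $V_j:=\{|g|^{1/2}q\mid\deg q\le j\}$ and $V_{-1}:=\{0\}$.
The orthogonal projection $\Pi_j$ onto $V_j\ominus V_{j-1}$ has rank $\binom rj$.
Set $M:=\sum_{j=0}^r(j-r/2)\Pi_j$, so that $\|M\|^2=r/4$.
Let $a_l$ be the contribution to $\|M\|^2$ of the pairs $(x,y)$ at Hamming distance $l$.

The operator $Z_s$ of multiplication by $x_s$ is symmetric and maps $V_j$ into $V_{j+1}$.
So $\Pi_lZ_s\Pi_j=0$ when $|l-j|>1$.
With the unitary $U:=e^{\mathrm{i}\pi M/2}$, comparison of blocks gives
\[
  MZ_s-Z_sM=\frac{UZ_sU^*-U^*Z_sU}{2\mathrm{i}},
\]
which has operator norm at most $1$.
Its entries are $M_{xy}(y_s-x_s)$.
Hence $|M_{xy}|\le1/2$ for $x\ne y$,
and summing the squared norms over $s$ gives $\sum_lla_l\le r/4$.
As $\sum_la_l=r/4$,
\begin{equation}\label{eq:a1}
  a_1+2a_0\ge\sum_l(2-l)a_l\ge r/4.
\end{equation}

Let $H$ be multiplication by $h(x):=x_1\cdots x_r\sign g(x)$.
Since $x_1\cdots x_r$ is orthogonal to all polynomials of degree below $r$,
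we have $\Pi_lH\Pi_j=0$ when $j+l<r-D$.
The numbers $\|\Pi_lH\Pi_j\|^2$ form the law of a pair $(J,L)$
whose marginals are binomial with parameters $r$ and $1/2$.
The variables $X:=J-r/2$ and $X':=r/2-L$ have the same law,
they satisfy $X+D\ge X'$,
and $\|MH+HM\|^2=\Expect(X-X')^2$.
Using $(a-b)^2\le2(a|a|-b|b|)$ for $a\ge b$, we get
\[
  \Expect(X-X')^2+D^2
  =\Expect(X+D-X')^2
  \le4\int_0^D\Expect|X+t|\dd t
  \le2D\sqrt r+2D^2.
\]
Thus $\|MH+HM\|^2\le3D\sqrt r$.

The entries of $MH+HM$ are $M_{xy}(h(x)+h(y))$.
For neighbours $x$ and $y$ we have $h(x)=h(y)$ exactly when $g$ changes sign.
If $a'$ is the contribution of such pairs to $a_1$,
it follows that $4a_0+4a'\le3D\sqrt r$.
The other neighbouring pairs contribute at most $(r-I)/4$ to $a_1$.
By \eqref{eq:a1}, $I\le8a_0+4a'\le6D\sqrt r$.
\qed

\end{document}
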